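# Rank Loss in the Arrangement of Higher Order Cumulant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $2q$-th order cumulants of a mixture of independent sources can be stored in several Hermitian matrices, indexed by an integer $\ell\le q/2$. Their ranks $r_\ell$ limit the number of sources that can be processed. These ranks are compared here for an arbitrary complex mixing matrix, the marginal cumulants being nonzero and of the same sign. With $\lambda=\ell/q$, it is proved that $r_\ell\ge r_0^{\,1-\lambda(1-\lambda)}$ and, for even $q$, that $r_\ell\ge r_{q/2}^{\,1/2+\lambda}$. Both exponents are optimal over all mixing matrices. The worst-case exponent against the best arrangement is found to within $2/q$, and exactly when $q\le4$, or when $q$ is even and $\ell\le q/3$. For large $q$, the best guarantee is obtained near $\ell=(1-1/\sqrt2)q$, and not at the balanced arrangement. The proofs rest on a Plünnecke-type inequality for Khatri-Rao products.

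*Key words:* Blind identification, Cumulant matrix, Virtual array, Khatri-Rao product, Plünnecke inequality, Strong subadditivity.

## 1 Introduction

Higher order statistics make it possible to identify more sources than sensors. In the BIOME methods of Albera, Ferréol, Comon and Chevalier [1], and in the $2q$-MUSIC methods [5], the cumulants of order $2q$ are first stored in a square matrix. This requires a choice, since any number $\ell$ of the $q$ row indices may be conjugated ones. The resulting matrices have the same entries, but not the same rank.

For an array without particular symmetries, the *balanced* arrangement $\ell=\lfloor q/2\rfloor$ is recommended [1, section 5.1], [4]. Its advantage is then a factor bounded in terms of $q$. Structured arrays need not behave in this way. The question addressed in this paper is how much rank can be lost, in the worst case, by fixing the arrangement before knowing the mixture.

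*Bibliographical survey*

Chevalier et al. [4] count the virtual sensors of every arrangement for $q\le4$, for general, uniform linear and uniform circular arrays. To my knowledge, the optimal inequalities between these ranks have not been studied for arbitrary mixtures.

The closest results belong to additive combinatorics. For identical sensors at positions $X$, the virtual array is the set $(q-\ell)X-\ell X$. The balanced set need not be the largest: Conway's set $\{0,2,3,4,7,11,12,14\}$ has 26 sums and 25 differences, and Iyer et al. [10] give higher order examples. Freiman and Pigarev [8] proved that
$$|X+X|^{3/4}\le|X-X|\le|X+X|^{4/3}.$$
Bounds for more summands follow from Plünnecke's inequality [19], [9], [18], [20]. The optimal exponents between such sets are raised as an open problem by Kravitz [12]. Lin and Li [15] recently settled a different exponent, in which both sizes are divided by $|X|$.

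Lecouvey [13] proved Plünnecke-type estimates for dimensions of products of subspaces in fields, division rings and certain algebras; see also [2]. For $q=2$ and generic directions on an analytic array, the Freiman-Pigarev argument can be run with these estimates. An arbitrary mixing matrix is harder to handle, because a product of nonzero rows may vanish, and a subspace of small growth may involve only a few sources. Besides, the elementary rank inequalities give only $r_0\le r_1^2$ for $q=2$.

*Contribution*

The problem is the following.

**Problem 1** *Given $q$, $\ell$ and $m$, find the least $\delta$ such that $r_\ell\ge r_m^{1-\delta}$ for every mixing matrix.*

It is solved for $m=0$, for $\ell=0$, for $m=q/2$, and whenever $m>\ell$ and $m^2\ge\ell q$ (theorems 1 and 2). The remaining pairs are only bounded. These bounds suffice to find the worst case over $m$ to within $2/q$, and exactly in the cases listed in the abstract (theorem 3 and table 1).

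The first instance is an inequality for positive semidefinite matrices $\boldsymbol G$:
$$\operatorname{rank}(\boldsymbol G\circ\boldsymbol G)\le\big[\operatorname{rank}(\boldsymbol G\circ\boldsymbol G^*)\big]^{4/3},\tag{1}$$
in which $4/3$ cannot be lowered. It contains the first Freiman-Pigarev inequality. In the opposite direction, the optimal exponent for matrices is $2$.

Two consequences follow. The balanced arrangement may force BIOME to work at order $4q$ on a mixture for which order $2q+2$ suffices with $\ell=0$ (corollary 2). In addition, all the possible joint growth rates of $r_0$ and $r_\ell$ are determined (theorem 4). The extremal examples use sensors with different patterns, and no optimality is claimed within the class of identical sensors.

Throughout the paper, $(^*)$ and $(^{\mathsf H})$ denote conjugation and conjugate transposition. The entrywise, Kronecker and Khatri-Rao (columnwise Kronecker) products are denoted $\circ$, $\otimes$ and $\oslash$. We write $f\asymp g$ when $f/g$ lies between two positive constants depending only on $q$.

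## 2 Assumptions and problem formulation

Let $\boldsymbol x=\boldsymbol A\boldsymbol s+\boldsymbol\nu$, where $\boldsymbol A$ is a complex $N\times P$ matrix, and fix $q\ge2$. The hypotheses are:

- (**H1**) The sources are independent, with finite moments of order $2q$, and the noise is Gaussian and independent of them;
- (**H2**) The marginal source cumulants of order $2q$, with $q$ conjugated terms, are nonzero and have the same sign;
- (**H3**) No column of $\boldsymbol A$ is zero.

By [1, equation (19)], the $\ell$-th arrangement of the cumulants of $\boldsymbol x$ is
$$\boldsymbol{\mathcal C}^\ell_{2q}=\boldsymbol{\mathcal A}^\ell_q\,\boldsymbol\zeta\,\boldsymbol{\mathcal A}^{\ell\,\mathsf H}_q,\qquad \boldsymbol{\mathcal A}^\ell_q=\boldsymbol A^{\oslash(q-\ell)}\oslash\boldsymbol A^{*\oslash\ell},$$
where $\boldsymbol\zeta$ is the diagonal matrix of marginal cumulants. For integers $i,j\ge0$, put
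$$r(i,j)=\operatorname{rank}\big(\boldsymbol A^{\oslash i}\oslash\boldsymbol A^{*\oslash j}\big),\qquad r_\ell=r(q-\ell,\ell).$$
An empty product is a row of ones. Under (**H2**), $\boldsymbol\zeta$ is definite, so that $\operatorname{rank}\boldsymbol{\mathcal C}^\ell_{2q}=r_\ell$. From now on, only the matrix $\boldsymbol A$ and (**H3**) are involved.

Since $r_\ell=r_{q-\ell}$, we take $0\le\ell,m\le q_0=\lfloor q/2\rfloor$, and we always write $\lambda=\ell/q$. Denote by $\delta_q(\ell,m)$ the least $\delta\in[0,1]$ such that $r_\ell\ge r_m^{1-\delta}$ for all $N$, $P$ and $\boldsymbol A$. The *worst-case loss* of arrangement $\ell$ is
$$\Delta_q(\ell)=\max_{0\le m\le q_0}\delta_q(\ell,m).$$
Thus $1-\Delta_q(\ell)$ is the largest exponent $\gamma$ for which $r_\ell\ge(\max_m r_m)^\gamma$ always holds.

## 3 Ranks of Khatri-Rao products

### *3.1 Elementary properties*

**Proposition 1** *The following properties hold.*

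1. *$r(i,j)=r(j,i)$ and $r(i,j)\le r(i+k,j+l)\le r(i,j)\,r(k,l)$ for $k,l\ge0$.*
2. *The ranks $r(i,j)$ multiply under Kronecker products of mixing matrices. For $i+j\ge1$, they add under block diagonal sums.*
3. *They do not increase when columns are deleted. They are unchanged when $\boldsymbol A$ is multiplied on the left by an invertible matrix, or when one of two collinear columns is deleted.*

Indeed, $r(i,j)$ is the dimension of the span of the entrywise products of $i$ rows of $\boldsymbol A$ and $j$ rows of $\boldsymbol A^*$. By (**H3**), the row space of $\boldsymbol A$ contains a vector without zero entries. Multiplication by this vector or its conjugate is injective, which gives monotonicity. The other assertions follow directly from the definitions.

### *3.2 The core inequality*

**Proposition 2** *Let $\boldsymbol Z,\boldsymbol U_1,\dots,\boldsymbol U_q$ be complex matrices with the same number of columns. Assume that $\boldsymbol U_1\oslash\cdots\oslash\boldsymbol U_q$ has full column rank. Assume also that $\boldsymbol Z$ has rank $d\ge1$, and that $K\ge1$ disjoint sets of its columns are bases of its column space. Then there exist real numbers $w_1,\dots,w_q$, with sum $\log K$, such that for every $S=\{i_1,\dots,i_k\}\subseteq\{1,\dots,q\}$,*
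$$\log\operatorname{rank}\big(\boldsymbol Z\oslash\boldsymbol U_{i_1}\oslash\cdots\oslash\boldsymbol U_{i_k}\big)\ge\log d+\sum_{i\in S}w_i.\tag{2}$$

The proof is given in appendix A. When all the $\boldsymbol U_i$ are equal, averaging (2) shows that $k$ factors multiply the rank of $\boldsymbol Z$ by at least $K^{k/q}$. This is the form of Plünnecke's inequality.

Logarithms of ranks are not submodular; see [3] for inequalities that they do satisfy. The proof therefore replaces them by von Neumann entropies, after a change of basis that makes the entropy attached to $\boldsymbol Z$ equal to $\log d$. The change of basis comes from the minimal vector argument of Kempf and Ness [11]. Entropies along such orbits are used to study tensor ranks in [6]. Shannon entropy was applied to sumset inequalities in [16], and to Plünnecke's theorem itself in [17].

### *3.3 The rank profile*

A given mixture need not contain many disjoint bases. They are obtained by selecting columns in a large Kronecker power, which leads to the following statement.

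**Proposition 3** *Fix $\boldsymbol A$ and $m\le q_0$. Put $u=q-m$ and $n=r_m$, and assume $n\ge2$. There exists a function $g:\mathbb N^2\to[0,1]$ such that:*

- (**P1**) *$r(i,j)\ge n^{g(i,j)}$ for all $i,j$;*
- (**P2**) *$g$ is symmetric, nondecreasing in each variable and subadditive, with $g(0,0)=0$ and $g(u,m)=1$;*
- (**P3**) *for each $(i,j)$ with $i+j\le q$, there exist $\alpha,\beta\ge0$ such that $u\alpha+m\beta=1-g(i,j)$ and*
$$g(i+k,j+l)\ge g(i,j)+k\alpha+l\beta\qquad(0\le k\le u,\ 0\le l\le m).$$

The proof is given in appendix B. Write $e=1-g$. By (**P1**), any bound on $e(q-\ell,\ell)$ valid for all such functions is a bound on $\delta_q(\ell,m)$. The case $r_m=1$ is trivial.

The following consequence will be used repeatedly. If $i+j\le q$, $x\in[0,1]$, $k\ge xu$ and $l\ge xm$, then
$$e(i+k,j+l)\le(1-x)\,e(i,j),\qquad e(i+l,j+k)\le(1-x)\,e(i,j).\tag{3}$$
The first inequality is (**P3**) applied to $\min(k,u)$ and $\min(l,m)$, followed by monotonicity. The second follows by symmetry.

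## 4 Two families of mixtures

Let $f_1=1,f_2,\dots,f_N$ be linearly independent complex functions on a set $\Omega$, and let $\mathcal V$ be their span. Form $\boldsymbol A$ by evaluating them at points $\omega_1,\dots,\omega_P$. Denote by $\mathcal V^{i,j}$ the span of the products of $i$ functions of $\mathcal V$ and $j$ conjugates of such functions.

Then $r(i,j)$ is the dimension of the restriction of $\mathcal V^{i,j}$ to the chosen points. Taking the union of finitely many interpolation sets, we may ensure that $r(i,j)=\dim\mathcal V^{i,j}$ for all $i,j\le q$.

**Proposition 4** *Let $M\ge1$ and $1\le k\le q$ be integers. There exist mixing matrices $\boldsymbol F_{k,M}$ and $\boldsymbol H_M$ such that, for $0\le i,j\le q$,*
$$r(i,j)\asymp M^{\min(i,k)+\min(j,k)}\quad\text{for }\boldsymbol F_{k,M},\tag{4}$$
$$r(i,j)\asymp M^{q^2-(q-i)(q-j)}\quad\text{for }\boldsymbol H_M.\tag{5}$$

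For (4), take $\Omega=\mathbb C^k$, and let $\mathcal V$ be spanned by the powers $z_h^t$ with $1\le h\le k$ and $0\le t<M$. Distinct monomials in $z$ and $z^*$ are linearly independent. Those spanning $\mathcal V^{i,j}$ involve at most $\min(i,k)$ of the $z_h$ and $\min(j,k)$ of the $z_h^*$, with exponents below $qM$. Conversely, all monomials with such a support and exponents below $M$ occur. This proves (4).

For (5), let $\Omega$ be the set of $q\times q$ Hermitian matrices. Let $\mathcal V$ be spanned by the monomials whose variables are entries of a single *row*, with all exponents below $M$. Their conjugates are the analogous monomials in the entries of a single *column*.

The Hermitian matrices are a real form of $\mathbb C^{q\times q}$, so distinct monomials in the $q^2$ entries are linearly independent on $\Omega$. Each monomial spanning $\mathcal V^{i,j}$ is supported on a union of $i$ rows and $j$ columns, with exponents below $2qM$. Conversely, all monomials with such a support and exponents below $M$ occur. Such a union has $q^2-(q-i)(q-j)$ entries, which proves (5).

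**Example 1** *For $q=2$, the second family has the $N=2M^2-1$ responses $x^sz^t$ and $y^sz^{*t}$, where $0\le s,t<M$, $x$ and $y$ are real, and $z$ is complex. It satisfies $r_0\ge M^4$ and $r_1<8M^3$. The balanced arrangement thus has rank of order $N^{3/2}$, while the other has rank of order $N^2$.*

**Remark 1** *Both families can be realized with analytic patterns depending on one angle $\vartheta$. Identify $\Omega$ with $\mathbb R^D$, and substitute $\omega=(\exp(c_h\cos\vartheta))_{h\le D}$ with rationally independent $c_h$. No nonzero polynomial vanishes on this curve, so the dimensions are unchanged. Moreover, by proposition 1, zero entries and collinear columns can be removed. The examples can therefore be taken to satisfy assumption (A4) of [1].*

## 5 Comparison of the arrangements

### *5.1 Optimal exponents*

**Theorem 1** *For $0\le\ell\le q_0$, we have $\delta_q(\ell,0)=\lambda(1-\lambda)$.*

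Take $m=0$ in proposition 3. The second inequality in (3), with $x=\lambda$, gives $e(0,\ell)\le1-\lambda$. The first, with $x=1-\lambda$, then gives
$$e(q-\ell,\ell)\le\lambda\,e(0,\ell)\le\lambda(1-\lambda).$$
Conversely, $\boldsymbol H_M$ has $r_0\asymp M^{q^2}$ and $r_\ell\asymp M^{q^2-\ell(q-\ell)}$. Letting $M\to\infty$ proves the theorem.

For $q=2$ and $\boldsymbol G=\boldsymbol A^{\mathsf H}\boldsymbol A$, the Gram matrices of $\boldsymbol{\mathcal A}_2^0$ and $\boldsymbol{\mathcal A}_2^1$ are $\boldsymbol G\circ\boldsymbol G$ and $\boldsymbol G\circ\boldsymbol G^*$. Zero columns can be discarded, so (1) follows.

**Theorem 2** *For $0\le\ell<m\le q_0$,*
$$\frac{m-\ell}{2m}\le\delta_q(\ell,m)\le\frac12-\lambda.$$
*The left inequality is an equality if $2m=q$ or if $m^2\ge\ell q$.*

The lower bound comes from $\boldsymbol F_{m,M}$, for which $r_m\asymp M^{2m}$ and $r_\ell\asymp M^{m+\ell}$.

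For the upper bound, apply (**P3**) at $(0,0)$, so that $u\alpha+m\beta=1$. Put $E=e(q-\ell,\ell)$. By monotonicity and symmetry,
$$E\le e(u,\ell)\le(m-\ell)\beta,\qquad E\le e(\ell,m)\le(u-\ell)\alpha.$$
Hence
$$E\left(\frac m{m-\ell}+\frac u{u-\ell}\right)\le1.$$
The function $t\mapsto t/(t-\ell)$ is convex for $t>\ell$, and $u+m=q$. The bracket is therefore at least $2/(1-2\lambda)$, which gives $E\le1/2-\lambda$. When $2m=q$, the two bounds coincide.

Finally, suppose $m^2\ge\ell q$, that is, $m-\ell\ge u\ell/m$. By (**P2**),
$$1=g(u,m)\le g(u,0)+g(m,0)\le2g(u,0).$$
Apply (3) at $(u,0)$ with $(k,l)=(m-\ell,\ell)$ and $x=\ell/m$. This yields $E\le(1-\ell/m)/2$, and completes the proof.

**Remark 2** *With positive cumulants, $\boldsymbol{\mathcal C}^0_{2q}$ is an unnormalized separable state supported on the symmetric subspace, and the other arrangements are its partial transposes. Theorems 1 and 2 are thus also rank inequalities for such states.*

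### *5.2 The worst-case loss*

It remains to bound the loss against the intermediate arrangements $1\le m<\ell$.

**Proposition 5** *Let $1\le m<\ell\le q_0$ and $\theta=(\ell-m)/(q-m)$. Then:*

1. *$\delta_q(\ell,m)\le\min(\theta,1/3)$, and $\delta_q(\ell,m)\le\theta/(1+\theta)$ if $2m\le\ell$;*
2. *$\delta_q(\ell,m)\le\lambda(1-\lambda)+2/q$;*
3. *$\delta_q(\ell,m)\le\lambda(1-\lambda)$ if $\ell\le q/3$.*

The proof is given in appendix C.

**Theorem 3** *Let $D(\lambda)=\max\{\lambda(1-\lambda),\,1/2-\lambda\}$. For all $q\ge2$ and $0\le\ell\le q_0$,*
$$|\Delta_q(\ell)-D(\lambda)|\le2/q.$$
*If $q$ is even and $\ell\le q/3$, then $\Delta_q(\ell)=D(\lambda)$. Moreover, $\Delta_q(q_0)\le1/3$ for every $q$.*

The upper bounds follow from theorem 1 for $m=0$, proposition 5 for $1\le m<\ell$, and theorem 2 for $m>\ell$. For the lower bounds, take $m=0$ and $m=q_0$:
$$\Delta_q(\ell)\ge\max\Big\{\lambda(1-\lambda),\ \frac{q_0-\ell}{2q_0}\Big\}.$$
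The second term equals $1/2-\lambda$ for even $q$, and is at least $1/2-\lambda-1/(2q)$ for odd $q$. This proves the theorem.

Table 1 covers the orders four, six and eight, which are those tabulated in [1]. The entry $\delta_4(2,1)\le1/4$ is proposition 5 with $\theta=1/3$. The others follow from theorems 1 and 2.

Table 1. Losses $\delta_q(\ell,m)$ and exact worst-case losses for $q\le4$

| $q$ | $\ell$ | $m=0$ | $m=1$ | $m=2$ | $\Delta_q(\ell)$ |
|---|---|---|---|---|---|
| 2 | 0 | 0 | 1/2 | | 1/2 |
| 2 | 1 | 1/4 | 0 | | 1/4 |
| 3 | 0 | 0 | 1/2 | | 1/2 |
| 3 | 1 | 2/9 | 0 | | 2/9 |
| 4 | 0 | 0 | 1/2 | 1/2 | 1/2 |
| 4 | 1 | 3/16 | 0 | 1/4 | 1/4 |
| 4 | 2 | 1/4 | $\le$ 1/4 | 0 | 1/4 |

At these orders, the balanced arrangement has the least worst-case loss. This does not persist.

**Corollary 1** *For every even $q\ge6$, some $\ell<q/2$ satisfies $\Delta_q(\ell)<\Delta_q(q/2)$. If $\ell_q$ minimizes $\Delta_q$, then, as $q\to\infty$,*
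$$\frac{\ell_q}{q}\to1-\frac1{\sqrt2}\approx0.293,\qquad\Delta_q(\ell_q)\to\frac{\sqrt2-1}2\approx0.207.$$

In fact, $\Delta_q(q/2)\ge1/4$ by theorem 1. For even $q\ge6$ other than $8$, there is an integer $\ell$ with $q/4<\ell\le q/3$, and theorem 3 gives $\Delta_q(\ell)<1/4$. For $q=8$ and $\ell=3$, the losses against $m=0,1,2,4$ are at most $15/64$, $2/9$, $1/6$ and $1/8$. The limits follow from theorem 3, since the continuous function $D$ has its unique minimum on $[0,1/2]$ at $1-1/\sqrt2$.

## 6 Identifiability

### *6.1 The order required by BIOME*

For a given array, the processing power of an arrangement is limited by the dimension of the span of its virtual steering vectors. Finitely many directions attain these dimensions for all the arrangements at once. The inequalities of section 5 therefore hold for these dimensions, whatever the array.

At order $2Q$, the BIOME method with arrangement $\ell$ requires
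$$r(Q-1-\ell,\ell)=P,\tag{6}$$
which is assumption (A5) of [1]. The choice of $\ell$ can change the least admissible order substantially.

**Corollary 2** *Let $q\ge2$. If (6) holds at order $2q+2$ with $\ell=0$, then it holds at order $4q$ with the balanced arrangement $\ell=\lfloor Q/2\rfloor$. There are mixtures for which it holds at order $2q+2$ with $\ell=0$, but fails with the balanced arrangement at every order below $4q$.*

The first assertion follows from $r(q-1,q)\ge r(q,0)=P$. For the second, keep $P=r(q,0)\asymp M^{q^2}$ columns of $\boldsymbol H_M$ whose $q$-th Kronecker powers are independent. If $Q<2q$ and $\ell=\lfloor Q/2\rfloor$, both arguments in (6) are at most $q-1$. By (5), the rank in (6) is then $O(M^{q^2-1})$, which is less than $P$ for large $M$.

### *6.2 The attainable growth rates*

Theorem 1 is the only nonelementary constraint on the growth of $r_0$ and $r_\ell$.

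**Theorem 4** *Fix $q\ge2$ and $1\le\ell\le q_0$. There is a sequence of mixing matrices, of ranks $R\to\infty$, with $r_0=R^{x+o(1)}$ and $r_\ell=R^{y+o(1)}$, if and only if*
$$1\le x,y\le q,\qquad\big(1-\lambda(1-\lambda)\big)x\le y\le\min(2x,\ x+\ell).\tag{7}$$

Necessity follows from theorem 1, from $R\le r_0,r_\ell\le R^q$, and from
$$r_\ell\le r(q-\ell,0)\,r(\ell,0)\le r_0\min(r_0,R^\ell).$$

Conversely, the region (7) lies in the convex hull of the origin and the four points
$$v_1=(\ell,2\ell),\quad v_2=(q-\ell,q),\quad v_3=(q,q),\quad v_4=\big(q,\ q-\ell(q-\ell)/q\big).$$
By proposition 4, these are the growth rates of $\boldsymbol F_{\ell,M}$, $\boldsymbol F_{q-\ell,M}$, $\boldsymbol F_{q,M}$ and $\boldsymbol H_M$ relative to their own ranks.

Write $(x,y)=\sum_ht_hv_h$, with $t_h\ge0$ and $\sum_ht_h\le1$. For a large integer $T$, choose a member of the $h$-th family with rank $\asymp T^{t_h}$. Form the Kronecker product of the four matrices, then its block diagonal sum with the identity of size $T$. By proposition 1, the result has
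$$R\asymp T,\qquad r_0\asymp T^x+T,\qquad r_\ell\asymp T^y+T.$$
Since $x,y\ge1$, the theorem follows.

## 7 Conclusion

For structured mixtures with same-sign cumulants, the choice of arrangement can change the rank by a power. The optimal exponents have been found against the arrangement $\ell=0$ at every order, and against the balanced one for even $q$. The balanced arrangement always retains at least the power $2/3$ of the best rank, and in the worst case a power tending to $3/4$. For large $q$, an arrangement near $0.293q$ guarantees a power tending to $(3-\sqrt2)/2\approx0.793$.

Problem 1 is not solved here for every pair $(\ell,m)$. In particular, for even $q\ge6$, the loss $\Delta_q(q/2)$ has only been located between $1/4$ and $\min(1/3,\,1/4+2/q)$. The results also concern exact ranks, and do not address conditioning or finite samples.

## A Proof of proposition 2

Keep only the $Kd$ columns belonging to the $K$ bases. This does not increase the left side of (2). Expressing the columns of $\boldsymbol Z$ in a basis, we may assume that they are vectors $\boldsymbol z_p\in\mathbb C^d$.

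Let $\mathcal U_i$ be the ambient space of the columns $\boldsymbol u_{i,p}$ of $\boldsymbol U_i$. The vectors $\boldsymbol t_p=\boldsymbol u_{1,p}\otimes\cdots\otimes\boldsymbol u_{q,p}$ are independent, so their Gram matrix satisfies $\boldsymbol\Gamma\succeq\varepsilon\boldsymbol I$ for some $\varepsilon>0$.

*Step 1: an orbit bounded away from zero.* The group $SL_d(\mathbb C)$ acts on the first factor of $\mathbb C^d\otimes\mathcal U_1\otimes\cdots\otimes\mathcal U_q$, and hence on its exterior powers. Put
$$\omega=\bigwedge_{p=1}^{Kd}(\boldsymbol z_p\otimes\boldsymbol t_p).$$
For $\boldsymbol G\in SL_d(\mathbb C)$, let $\boldsymbol\Gamma_G$ be the Gram matrix of the vectors $\boldsymbol G\boldsymbol z_p$. The Schur product theorem gives $\boldsymbol\Gamma_G\circ\boldsymbol\Gamma\succeq\varepsilon\,\boldsymbol\Gamma_G\circ\boldsymbol I$. Applying Hadamard's inequality to each of the bases $\boldsymbol Z_1,\dots,\boldsymbol Z_K$, we obtain
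$$\|\boldsymbol G\omega\|^2=\det(\boldsymbol\Gamma_G\circ\boldsymbol\Gamma)\ge\varepsilon^{Kd}\prod_p\|\boldsymbol G\boldsymbol z_p\|^2\ge\varepsilon^{Kd}\prod_{k=1}^K|\det\boldsymbol Z_k|^2>0.$$
The last bound does not depend on $\boldsymbol G$.

*Step 2: a state with a uniform marginal.* Let $\omega_\star$ have minimal norm in the closure of the orbit of $\omega$. It is nonzero by step 1. It is decomposable, because decomposable vectors form a closed set. It therefore represents a subspace of dimension $Kd$. The orthogonal projector $\boldsymbol\Pi$ onto this subspace is a limit of projectors onto spaces $\operatorname{span}_p\{\boldsymbol G\boldsymbol z_p\otimes\boldsymbol t_p\}$.

Let $\boldsymbol Y$ be Hermitian, $d\times d$ and traceless. The orbit closure is invariant, so $s\mapsto\|\exp(s\boldsymbol Y)\omega_\star\|^2$ is minimal at $s=0$. Its derivative there is
$$2\|\omega_\star\|^2\operatorname{tr}\big[\boldsymbol\Pi(\boldsymbol Y\otimes\boldsymbol I)\big],$$
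which must vanish. Consequently, the density matrix $\boldsymbol\rho=\boldsymbol\Pi/(Kd)$ has partial trace $\boldsymbol I/d$ on $\mathbb C^d$.

*Step 3: entropies.* Let $\boldsymbol\rho_S$ be obtained from $\boldsymbol\rho$ by tracing out the spaces $\mathcal U_i$ with $i\notin S$, and put $F(S)=-\operatorname{tr}\boldsymbol\rho_S\log\boldsymbol\rho_S$. With $[i]=\{1,\dots,i\}$, step 2 gives
$$F(\emptyset)=\log d,\qquad F([q])=\log(Kd).$$

For each approximating projector, the corresponding partial trace has its range in the span of the vectors $\boldsymbol G\boldsymbol z_p\otimes\bigotimes_{i\in S}\boldsymbol u_{i,p}$. Its rank is thus at most the rank in (2). The same bound holds for the limit $\boldsymbol\rho_S$. Since entropy is at most the logarithm of the rank, $F(S)$ is at most the left side of (2).

Strong subadditivity [14] states that $H(XYW)+H(Y)\le H(XY)+H(YW)$ for the von Neumann entropies of the marginals of any tripartite density matrix. Hence $F$ is submodular. Set $w_i=F([i])-F([i-1])$, so that $\sum_iw_i=\log K$. For $i\in S$, submodularity gives
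$$F(S\cap[i])-F(S\cap[i-1])\ge w_i.$$
Summing over $i\in S$ yields $F(S)\ge\log d+\sum_{i\in S}w_i$, which proves (2).

## B Proof of proposition 3

We use Edmonds' base packing theorem [7]: a matroid on $I$, with rank function $\operatorname{rk}$, has $K$ disjoint bases if and only if
$$|I\setminus J|\ge K\,(\operatorname{rk}I-\operatorname{rk}J)\qquad\text{for all }J\subseteq I.$$

Keep $n$ columns of $\boldsymbol A$ whose columns in $\boldsymbol{\mathcal A}_q^m$ are independent. Let $\boldsymbol B$ be the $\nu$-th Kronecker power of this submatrix, with $\nu\ge1$. For a set $I$ of its $n^\nu$ columns, denote by $r_I(i,j)$ the ranks associated with $\boldsymbol B_I$. By proposition 1,
$$r_I(u,m)=|I|,\qquad r_I(i,j)\le\min\{n^\nu,\ r(i,j)^\nu\}.\tag{B.1}$$

*Step 1: selection of the columns.* Choose a nonempty $I$ maximizing
$$\log|I|-\frac1\nu\sum_{i+j\le q}\log r_I(i,j).$$
Let $L$ be the number of terms in the sum. Comparison with the set of all columns gives
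$$\log|I|\ge(\nu-L)\log n.\tag{B.2}$$

Fix $(i,j)$ with $i+j\le q$, and put $d=r_I(i,j)$. Let $J\subseteq I$ be nonempty. No rank increases from $I$ to $J$, so the maximality of $I$ implies
$$\frac{|J|}{|I|}\le\Big(\frac{r_J(i,j)}d\Big)^{1/\nu}\le1-\frac1\nu\Big(1-\frac{r_J(i,j)}d\Big).$$
Therefore
$$|I\setminus J|\ge\frac{|I|}{\nu d}\,\big(d-r_J(i,j)\big),$$
and this also holds for $J=\emptyset$. By Edmonds' theorem, the columns of $\boldsymbol Z=\boldsymbol B_I^{\oslash i}\oslash\boldsymbol B_I^{*\oslash j}$ contain $K=\max\{1,\lfloor|I|/(\nu d)\rfloor\}$ disjoint bases. Note that
$$\frac{|I|}{2\nu d}\le K\le\frac{|I|}d.\tag{B.3}$$

*Step 2: application of the core inequality.* Apply proposition 2 to $\boldsymbol Z$, with $u$ factors equal to $\boldsymbol B_I$ and $m$ factors equal to $\boldsymbol B_I^*$. Their product has full column rank by (B.1). Average (2) over the sets containing $k$ factors of the first kind and $l$ of the second. This gives
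$$\log r_I(i+k,j+l)\ge\log d+k\alpha_\nu+l\beta_\nu,\qquad u\alpha_\nu+m\beta_\nu=\log K,\tag{B.4}$$
for $0\le k\le u$ and $0\le l\le m$. Here $\alpha_\nu$ and $\beta_\nu$ are the mean weights of the two kinds, and $\beta_\nu=0$ if $m=0$.

Both numbers can be taken nonnegative. Indeed, if $\beta_\nu<0$, then $\alpha_\nu\ge(\log K)/u$. By monotonicity, (B.4) for $l=0$ then implies (B.4) for all $l$ with the pair $((\log K)/u,\,0)$. The case $\alpha_\nu<0$ is symmetric.

*Step 3: passage to the limit.* Divide $\log r_I(i,j)$, $\alpha_\nu$ and $\beta_\nu$ by $\nu\log n$. All these quantities lie in $[0,1]$, so they converge along a common subsequence. Let $g(i,j)$ be the limit of the first.

Property (**P1**) follows from (B.1). Property (**P2**) follows from proposition 1, (B.1) and (B.2). By (B.2) and (B.3), $\log K/(\nu\log n)$ tends to $1-g(i,j)$, so that (B.4) yields (**P3**).

## C Proof of proposition 5

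Let $g$ be given by proposition 3, and put
$$c=\ell-m,\qquad\theta=c/u,\qquad\mu=m/u,\qquad E=e(q-\ell,\ell).$$
A direct computation gives
$$\lambda-\theta=\mu(1-\lambda),\tag{C.1}$$
so that $\theta\le\lambda\le1/2$. Since $q-\ell=(1-\theta)u$, inequality (3) at $(0,c)$, with $(k,l)=(q-\ell,m)$ and $x=1-\theta$, gives
$$E\le\theta\,\big(1-g(c,0)\big).\tag{C.2}$$

*Assertion 1.* The bound $E\le\theta$ is contained in (C.2). If $m>c$, then $u\ge2\ell-m>3c$, so that $\theta<1/3$.

If $m\le c$, property (**P3**) at $(0,0)$ gives
$$g(c,0)\ge\theta u\alpha,\qquad g(c,0)\ge g(0,m)\ge m\beta=1-u\alpha.$$
Hence $g(c,0)\ge\theta/(1+\theta)$, and (C.2) yields $E\le\theta/(1+\theta)\le1/3$.

*Assertion 2.* Put $y=(\ell-m)/(q-2m)$ and $x=1-y$. Then $0<y\le\lambda$, and
$$xu+ym=q-\ell,\qquad yu+xm=\ell.$$
Define
$$i=\lceil ym\rceil,\qquad l=\lceil xm\rceil,\qquad j=\ell-l,\qquad k=q-\ell-i.$$
These integers are nonnegative, since $i,l\le m$. The rounding errors $\varepsilon_1=l-xm$ and $\varepsilon_2=i-ym$ lie in $[0,1)$ and have an integer sum, so $\varepsilon_1+\varepsilon_2\le1$. Moreover, $j=yu-\varepsilon_1$ and $k=xu-\varepsilon_2$.

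Since $i\ge(j/u)m$, the second inequality in (3) gives $e(i,j)\le1-j/u$. Since $l\ge(k/u)m$, the first then gives
$$E\le\Big(1-\frac ju\Big)\Big(1-\frac ku\Big)=\Big(x+\frac{\varepsilon_1}u\Big)\Big(y+\frac{\varepsilon_2}u\Big)\le xy+\frac{\varepsilon_1+\varepsilon_2}u.$$
The last step uses $y\le1$ and $x+\varepsilon_1/u\le1$. Finally, $xy\le\lambda(1-\lambda)$ and $u\ge q/2$.

*Assertion 3.* Assume $\lambda\le1/3$. If $m\ge c$, then $m\ge\ell/2$, so that
$$E\le\theta\le\frac\lambda{2-\lambda}\le\lambda(1-\lambda).$$

Suppose now that $m<c$. Put $s=g(m,0)$ and $\tau=\theta-\mu\in(0,1/3)$. At any point $(i,j)$ where (**P3**) applies, subadditivity gives
$$m\beta\le g(i,j+m)-g(i,j)\le s,\qquad\text{hence}\qquad u\alpha\ge1-g(i,j)-s.$$
Using (**P3**) at $(0,0)$ with $k=c$, and at $(m,0)$ with $k=c-m$, we obtain
$$g(c,0)\ge\theta(1-s),\qquad g(c,0)\ge s+\tau(1-2s).$$
Multiply these inequalities by $1-2\tau$ and $\theta$ respectively, and add them. The terms in $s$ cancel, leaving
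$$g(c,0)\ge\theta\,\frac{1-\theta+\mu}{1-\theta+2\mu}\ge\theta-\frac{\theta\mu}{1-\theta}.$$
Since $\theta\le1/3$, inequality (C.2) gives $E\le\theta(1-\theta)+\mu/6$. On the other hand, by (C.1),
$$\lambda(1-\lambda)-\theta(1-\theta)=\mu(1-\lambda)(1-\lambda-\theta)\ge\frac{2\mu}9.$$
As $2/9>1/6$, it follows that $E\le\lambda(1-\lambda)$.
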